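# Metric Space Spread, Gaussian Data and the Doubling of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dunne proposed estimating the intrinsic dimension of data from a peak or plateau of Willerton's instantaneous spread dimension. We ask what the peak measures when the data is drawn from an unbounded distribution. For independent samples from a non-degenerate Gaussian distribution on $\mathbb R^n$, we show that it converges almost surely to $2n$. For a density proportional to $e^{-\|x\|^p}$ with $1<p<\infty$, it converges to $np/(p-1)$. In these cases the graph has two plateaus, one at the inflated value and one at $n$, and we compute the curve joining them.

We also show that the peak eventually exceeds $n$ for every density on $\mathbb R^n$ which is positive on a set of infinite volume. It diverges for every distribution on a separable metric space which lacks some exponential moment.

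## 1 Introduction

The *spread* is a measure of the size of a metric space due to Willerton [12], and its rate of growth under rescaling is called the *spread dimension*. Dunne [3] showed that this rate recovers the dimension of a compact manifold, and based an estimator of intrinsic dimension on it.

The first real dataset in [3] is a personality survey. It is discussed there in terms of factor analysis, whose standard model is Gaussian and so lies outside the compact theory. This raises a simple question: what is the spread dimension of Gaussian data? We show that the estimator returns twice the dimension, and that this is one case of a law relating spread dimension to the tails of a distribution.

### 1.1 The Spread of a Distribution

**Definition 1.1.** Let $\mu$ be a Borel probability measure on a separable metric space $(X,d)$. Its *spread* at scale $t\ge0$ is
$$\sigma_\mu(t)=\int\frac{d\mu(x)}{\varphi_t(x)}\in[1,\infty],\qquad\text{where}\quad \varphi_t(x)=\int e^{-td(x,y)}\,d\mu(y).\tag{1}$$
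The *instantaneous* and *asymptotic spread dimensions* are, when they exist,
$$\mathcal G\sigma_\mu(t)=\frac{t\sigma_\mu'(t)}{\sigma_\mu(t)},\qquad \dim_{\mathcal F}(\mu)=\lim_{t\to\infty}\frac{\ln\sigma_\mu(t)}{\ln t}.$$

These are the definitions of [3, 12] without the assumption of compactness. Distances in $\mathbb R^n$ are always Euclidean.

**Definition 1.2.** Let $x_1,x_2,\dots$ be independent with law $\mu$, and let $\sigma_N$ be the spread of the empirical measure of $x_1,\dots,x_N$. The *peak* of the sample is
$$P_N=\sup_{t>0}\mathcal G\sigma_N(t).$$

The peak is the quantity reported in the experiments of [3, Section 4]. It has no tuning parameter, and it does not change when the data is rescaled.

### 1.2 Intrinsic Dimension and Tails

For a closed Riemannian $n$-manifold, Willerton showed that the spread grows like $t^n$ [12, Theorem 7]. Dunne obtained the same exponent for the Euclidean distance on a compact submanifold. Dunne also proved that the spread dimension of evenly distributed finite subsets converges at each fixed scale [3], and later gave a faster approximation [4]. These results are the closest to ours. They concern compact spaces, and they do not control the supremum over scales.

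Consistency theorems are known for other estimators, such as those based on nearest neighbours [7, 8]. Platzer and Chapron [9] study how a varying density distorts local dimension estimates. We have found no earlier treatment of the spread dimension of unbounded distributions.

**Main Result.** *The following hold almost surely as $N\to\infty$.*

1. *If $\mu$ is Gaussian with covariance of rank $n\geq1$, then $P_N\to2n$.*
2. *If $\mu$ has density proportional to $e^{-\|x\|^p}$ on $\mathbb R^n$, where $\|\cdot\|$ is any norm and $1<p<\infty$, then $P_N\to np/(p-1)$.*
3. *If $\mu$ is the convolution of a compactly supported distribution with a non-degenerate Gaussian on $\mathbb R^n$, then $P_N$ converges to a finite constant which is at least $2n$.*
4. *If $\mu$ has a density on $\mathbb R^n$ which is positive on a set of infinite volume, then $\liminf P_N>n$.*
5. *If $\mu$ is a distribution on a separable metric space, and $\int e^{s\,d(o,x)}d\mu(x)=\infty$ for some point $o$ and some $s>0$, then $P_N\to\infty$.*

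The reason for the doubling can be described informally. Where the logarithm of the density has slope greater than $t$, the integral $\varphi_t(x)$ is dominated by distant mass, and $x$ contributes almost nothing to the spread. For the standard Gaussian, the region that does contribute is a ball of radius $t$. It is viewed at resolution $1/t$, so it contains about $t^{2n}$ distinguishable points. Increasing $t$ sharpens the view and widens it at the same rate.

Section 2 makes this precise for the distribution itself. Section 3 treats samples at all scales, where the main difficulty is to exclude a higher peak caused by the outermost points. Section 4 applies the results to models of data and gives a corrected estimator.

**Remark 1.3.** The closely related *magnitude* cannot behave in this way. Meckes [6] showed that the magnitude of a compact set $A\subset\mathbb R^n$ satisfies $|tA|\le t^n|A|$ for $t\ge1$, so its instantaneous growth never exceeds $n$.

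## 2 The Spread Dimension of a Distribution

Fix a base point $o$, taken to be the origin in $\mathbb R^n$, and write $|x|=d(o,x)$. Let
$$M(t)=\int e^{t|x|}d\mu(x),\qquad \chi_t(x)=\int\big(1+td(x,y)\big)e^{-td(x,y)}d\mu(y).$$
The functions $\ln\varphi_t$ and $\ln\chi_t$ are $t$-Lipschitz, since this is true of the logarithms of the kernels.

**Lemma 2.1.** *For every probability measure $\mu$ we have $\varphi_t(x)\le e^{-t|x|}M(t)$ and $\sigma_\mu(t)\le M(t)^2$. Moreover,*
$$1\le\chi_t/\varphi_t\le1+\ln(1/\varphi_t)\le1/\varphi_t.\tag{2}$$

*Proof.* The triangle inequality gives $e^{-t|x|}\varphi_t(o)\le\varphi_t(x)\le e^{-t|x|}M(t)$, and Cauchy–Schwarz gives $\varphi_t(o)\ge1/M(t)$. The first two claims follow. By Jensen's inequality, the mean of $td(x,y)$ under the probability measure $e^{-td(x,y)}d\mu(y)/\varphi_t(x)$ is at most $\ln(1/\varphi_t(x))$. This gives (2). $\square$

If $M(t)$ is finite for all $t$, these bounds allow differentiation under the integral in (1). We obtain
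$$\tau_\mu(t):=\sigma_\mu(t)+t\sigma_\mu'(t)=\int\frac{\chi_t}{\varphi_t^2}\,d\mu,\qquad \mathcal G\sigma_\mu=\frac{\tau_\mu}{\sigma_\mu}-1,\tag{3}$$
and these functions are continuous on $[0,\infty)$.

**Definition 2.2.** Let $1<p<\infty$ and $q=p/(p-1)$. A distribution on $\mathbb R^n$ has *tails of order $p$* if it has a density $f=e^{-\Psi}$ with $\Psi=V+U$, where

1. $V:\mathbb R^n\to[0,\infty)$ is convex, is positive away from the origin, and satisfies $V(\lambda x)=\lambda^pV(x)$ for $\lambda\ge0$;
2. $U$ is Lipschitz with some constant $\Lambda$, and $U$ is constant if $p<2$.

The distribution is *pure* if $U$ is constant.

From here to the end of Section 3.2, $\mu$ has tails of order $p$. The letters $c,C$ denote positive constants which may change from line to line. They may depend on $\mu$, but never on $t$ or $N$.

We will use some elementary properties of $V$. It satisfies $c|x|^p\le V(x)\le C|x|^p$, so $\Psi/V\to1$ at infinity. It is $Cr^{p-1}$-Lipschitz on the ball of radius $r$. The function $V^{1/p}$ is convex, being the gauge of the convex body $K=\{V\le1\}$. The gradient $\nabla V$ exists almost everywhere, is homogeneous of degree $p-1$, and satisfies $|\nabla V(x)|\ge c|x|^{p-1}$. By homogeneity, the level sets of $V$ and $|\nabla V|$ have volume zero.

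Fix $R\ge1$ so large that $|\nabla V|>1$ outside the ball of radius $R$, and so that $2t(|x|+1)\le V(x)/2$ whenever $t\ge1$ and $|x|\ge Rt^{q-1}$. The latter is possible because such $x$ satisfy $t\le(|x|/R)^{p-1}$.

Now let $\nu$ be any probability measure giving mass $c_0>0$ to the unit ball, and form $\varphi_t,\chi_t$ from $\nu$. Then $\varphi_t(x)\ge c_0e^{-t(|x|+1)}$, and so (2) gives
$$\frac{\chi_t(x)}{\varphi_t(x)^2}\le\frac{e^{2t(|x|+1)}}{c_0^2},\qquad\text{and}\qquad \int_{|x|>Rt^{q-1}}\frac{\chi_t}{\varphi_t^2}\,d\nu\le\frac1{c_0^2}\int e^{V/2}d\nu\quad\text{for }t\ge1.\tag{4}$$

### 2.1 The Local Estimates

Put $h=t^{-q}$ and $x=t^{q-1}\xi$, so that $V(x)=V(\xi)/h$. For fixed $t$ and $\xi$, define
$$H(w)=|w|+\Psi(x+w/t)-\Psi(x)=|w|+\Delta(w)+u(w),$$
where
$$\Delta(w)=\frac{V(\xi+hw)-V(\xi)}h,\qquad u(w)=U(x+w/t)-U(x).$$
For $t\ge1$ we have $|u(w)|\le\Lambda\sqrt h\,|w|$, because either $q\le2$ or $u=0$. Let
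$$I=\int e^{-H(w)}dw,\qquad J=\int(1+|w|)e^{-H(w)}dw.$$
Changing variables gives
$$\varphi_t(x)=t^{-n}f(x)I,\qquad\chi_t(x)=t^{-n}f(x)J,\tag{5}$$
and therefore, for all $t>0$,
$$\sigma_\mu(t)=t^{nq}\int\frac{d\xi}{I},\qquad\tau_\mu(t)=t^{nq}\int\frac J{I^2}\,d\xi.\tag{6}$$

The ratio $J/I$ is not bounded. The next lemma shows that it can be large only where the weight $1/I$ is correspondingly small.

**Lemma 2.3.** *Let $b=-\min H\ge0$. For all sufficiently large $t$ and all $|\xi|\le2R$:*

1. *$I\ge ce^b$;*
2. *each $w$ satisfies $H(w)\ge|w|/4$ or $H(w)\ge c|w|^2/V(x)-2b-C$;*
3. *$J\le CI^2$.*

*Proof.* Take $t\ge1$ with $\Lambda\sqrt h\le1/4$. Call $w$ *descending* if $\Delta(w)<-|w|/2$. All other $w$ satisfy $H(w)\ge|w|/4$.

The function $H$ is $C$-Lipschitz on the unit ball. If $w$ is descending, then $V(\xi+hw)<V(\xi)$, so $\xi+hw$ lies in a fixed bounded set. Hence $H$ is also $C$-Lipschitz on the unit neighbourhood of the segment $[0,w]$. The minimum of $H$ is attained at $0$ or at a descending point. Integrating over the unit ball around it proves (1) of the lemma.

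Now let $w$ be descending, and put $\alpha=V(\xi)^{1/p}$ and $\beta=V(\xi+hw)^{1/p}<\alpha$. The second derivative of $r^p$ is at least $c\alpha^{p-2}$ on $[\alpha/2,\alpha]$, so
$$\frac{\alpha^p+\beta^p}2-\Big(\frac{\alpha+\beta}2\Big)^p\ge c\alpha^{p-2}(\alpha-\beta)^2\ge c\,\frac{(\alpha^p-\beta^p)^2}{\alpha^p}\ge\frac{ch^2|w|^2}{V(\xi)}.$$
By convexity of $V^{1/p}$, it follows that $\Delta(w/2)\le\Delta(w)/2-c|w|^2/V(x)$.

For $0\le\theta\le1/2$, convexity gives $\Delta(\theta w)\le2\theta\Delta(w/2)$. We also have
$$u(\theta w)-\theta u(w)\le2\theta\Lambda\sqrt h\,|w|\le C\theta|w|/\sqrt{V(x)}.$$
Absorbing this term into the quadratic one, we find a constant $C_0\ge2$ with
$$H(\theta w)\le\theta\Big(H(w)-\frac{c|w|^2}{V(x)}+C_0\Big)\qquad\text{for }0\le\theta\le\tfrac12.\tag{7}$$
Taking $\theta=1/2$ and using $H(w/2)\ge-b$ proves the second claim.

Write $H_+=\max(H,0)$. By (7), $H\le1$ on an initial part of $[0,w]$ of length $|w|/(H_+(w)+C_0)$. Integrating $e^{-H}$ over the unit neighbourhood of this part gives
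$$|w|\le CI\,\big(H_+(w)+C_0\big).$$
If $H(w)\le0$, we deduce that $|w|e^{-H(w)}\le CIe^{-H(w)}$. If $H(w)>0$, then by (7) again,
$$|w|e^{-H(w)}\le CIe^{-H(w)/2}\le CIe^{-H(w/2)}.$$
The integral of $|w|e^{-H(w)}$ over descending points is therefore at most $CI^2$. Its integral over the other points is at most $C$. Since $I\ge c$, the third claim follows. $\square$

Let $\kappa=1/(n!\,\omega_n)$, where $\omega_n$ is the volume of the unit $n$-ball. For $j\ge0$, define $k_j(v)=(1-v^2)^{j/2}$ if $0\le v<1$, and $k_j(v)=0$ if $v\ge1$.

**Lemma 2.4.** *For almost every $\xi$ with $|\xi|\le2R$, as $t\to\infty$,*
$$\frac1I\to\kappa\,k_{n+1}(|\nabla V(\xi)|),\qquad\frac J{I^2}\to(n+1)\kappa\,k_{n-1}(|\nabla V(\xi)|).$$
*If $t\to\infty$ and $\xi\to0$ together, then $1/I\to\kappa$ and $J/I^2\to(n+1)\kappa$.*

*Proof.* Let $v=\nabla V(\xi)$, and suppose first that $|v|<1$. Then $H(w)\to|w|+v\cdot w$, and convexity gives $H(w)\ge(1-|v|-\Lambda\sqrt h)|w|$. Hence dominated convergence applies to $I$ and $J$. Analytic continuation of the Fourier transform of $e^{-a|w|}$ [11, Chapter I] gives
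$$\int e^{-a|w|-v\cdot w}dw=\kappa^{-1}a\,(a^2-|v|^2)^{-(n+1)/2}\qquad\text{for }|v|<a.$$
This formula and its derivative at $a=1$ show that
$$I\to\kappa^{-1}(1-|v|^2)^{-(n+1)/2},\qquad J\to(n+1)\kappa^{-1}(1-|v|^2)^{-(n+3)/2}.$$
The same argument with $v=0$ applies when $\xi\to0$, since then $\Delta(w)\to0$ and $\Delta(w)\ge-C|\xi|^{p-1}|w|$.

Suppose next that $|v|>1$. There is a $z$ with $|z|+V(\xi+z)-V(\xi)<0$. Taking $w=z/h$ shows that $b\ge c_\xi t^q$ for large $t$, where $c_\xi>0$. Thus $I\ge c\exp(c_\xi t^q)$ by Lemma 2.3. On the other hand, (2) and (5) give $J/I\le C+t(|x|+1)\le Ct^q$. Both limits are therefore zero. $\square$

### 2.2 The Dimension Theorem

**Theorem 2.5.** *If $\mu$ has tails of order $p$ on $\mathbb R^n$, then as $t\to\infty$,*
$$\sigma_\mu(t)\sim\kappa\,t^{nq}\int k_{n+1}(|\nabla V|)\,d\xi,\qquad\mathcal G\sigma_\mu(t)\to\dim_{\mathcal F}(\mu)=nq.$$
*If $\mu$ is pure, then $\mathcal G\sigma_\mu(t)\le nq$ for all $t>0$.*

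*Proof.* By (4), the region $|\xi|>R$ contributes $O(1)$ to $\sigma_\mu$ and $\tau_\mu$. On $|\xi|\le R$, the integrands in (6) are bounded by Lemma 2.3 and converge by Lemma 2.4. This gives the formula for $\sigma_\mu$, together with
$$\mathcal G\sigma_\mu(t)\to(n+1)\frac{\int k_{n-1}(|\nabla V|)\,d\xi}{\int k_{n+1}(|\nabla V|)\,d\xi}-1.\tag{8}$$
By L'Hôpital's rule this limit equals $\dim_{\mathcal F}(\mu)=nq$.

If $\mu$ is pure, then $u=0$. The difference quotient $\Delta(w)$ of the convex function $V$ is non-decreasing in $h$, so $I$ is non-decreasing in $t$ for each $\xi$. By (6), $t^{-nq}\sigma_\mu(t)$ is non-increasing, as required. $\square$

A finite sample reaches only a sublevel set of $V$, which leads to a truncated form of (8).

**Definition 2.6.** The *crossover profile* is the function
$$\Phi(s)=(n+1)\frac{\int_Kk_{n-1}(|\nabla V(\eta)|/s)\,d\eta}{\int_Kk_{n+1}(|\nabla V(\eta)|/s)\,d\eta}-1,\qquad 0<s<\infty,$$
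extended by $\Phi(0)=nq$ and $\Phi(\infty)=n$. Let $s_0>0$ be the infimum of $|\nabla V|$ over the points of $\{V=1\}$ where $V$ is differentiable.

**Lemma 2.7.** *We have $n\le\Phi\le nq$, and $\Phi(s)=nq$ for $s\le s_0$.*

*Proof.* The lower bound holds because $k_{n-1}\ge k_{n+1}$. For the upper bound, substitute $\eta=s^{q-1}\xi$ to obtain
$$W(s):=s^n\int_Kk_{n+1}(|\nabla V|/s)\,d\eta=s^{nq}\int_{V\le s^{-q}}k_{n+1}(|\nabla V|)\,d\xi.$$
We may differentiate the first expression under the integral, since $k_{n+1}$ is Lipschitz and the set $\{|\nabla V|=s\}$ has volume zero. This gives $sW'(s)/W(s)=\Phi(s)$. The second expression shows that $s^{-nq}W(s)$ is non-increasing, so $\Phi\le nq$.

If $s\le s_0$, then $|\nabla V|>s$ almost everywhere outside $K$. Both integrals defining $\Phi(s)$ then extend to $\mathbb R^n$, and the same substitution identifies $\Phi(s)$ with the limit (8). $\square$

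## 3 The Spread Dimension of a Sample

Write $L=\ln N$, and let $\#B$ be the number of indices $i\le N$ with $x_i\in B$. Let
$$Z(x)=\sum_{j\le N}e^{-t|x-x_j|},\qquad Y(x)=\sum_{j\le N}\big(1+t|x-x_j|\big)e^{-t|x-x_j|},$$
and put $Z_i=Z(x_i)$ and $Y_i=Y(x_i)$. Applying (2) and (3) to the empirical measure gives
$$\sigma_N=\sum_i\frac1{Z_i},\qquad\tau_N=\sum_i\frac{Y_i}{Z_i^2},\qquad1\le Z_i\le Y_i\le(1+L)Z_i.\tag{9}$$
If $Q$ is a cube of side $1/t$ and $x_i\in Q$, then $Z_i\ge e^{-\sqrt n}\,\#Q$. Hence
$$\sum_{x_i\in Q}\frac1{Z_i}\le e^{\sqrt n}.\tag{10}$$

For large $|x|$, the radial derivative of $\Psi$ is at least $c|x|^{p-1}$. Polar coordinates therefore give, for large $r$,
$$\operatorname{vol}\{r\le\Psi\le r+1\}\le Cr^{n/p-1},\qquad\mu\{\Psi>r\}\le Cr^ne^{-r}.\tag{11}$$

We need two standard inequalities. The first follows from the relative deviation bounds in [1, Theorem 5.1], and the second is proved in [5].

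**Lemma 3.1** (Vapnik–Chervonenkis). *For a suitably measurable class of sets of finite VC dimension, there is a constant $C$ such that for $N\ge2$, with probability at least $1-N^{-2}$, every set $B$ in the class satisfies*
$$|\#B-N\mu(B)|\le C\big(\sqrt{LN\mu(B)}+L\big).$$

**Lemma 3.2** (McDiarmid). *Let $F$ be a function of $N$ independent variables which changes by at most $a$ when any one variable is changed. Then $\mathbb P(|F-\mathbb EF|\ge r)\le2\exp(-2r^2/(Na^2))$ for $r>0$.*

**Lemma 3.3.** *Almost surely, the empirical measures converge weakly to $\mu$, and the following hold for all large $N$:*

- *(a) $|\#B-N\mu(B)|\le(C/L)N\mu(B)+L^2$ whenever $B$ is a ball, an annulus, an axis-parallel cube or a superlevel set of $\Psi$;*
- *(b) $\frac1N\sum_{i\le N}e^{V(x_i)/2}\le C$, and the unit ball contains at least $cN$ sample points;*
- *(c) $\Psi(x_i)\le L+(n+2)\ln L$ for all $i\le N$;*
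- *(d) $|x_i-x_j|\ge N^{-4}$ for all $i<j\le N$.*

*Proof.* Weak convergence and (b) follow from the strong law of large numbers. The other parts use the Borel–Cantelli lemma. For (a), apply Lemma 3.1 and the inequality $C\sqrt{La}\le C^2a/(2L)+L^2/2$. For (c), (11) shows that $\Psi(x_i)>\ln i+(n+2)\ln\ln i$ has probability at most $C/(i\ln^2i)$. Finally, $f$ is bounded, so (d) fails with probability at most $CN^{2-4n}$. $\square$

The kernels can be written as $e^{-r}=\int_r^\infty e^{-a}da$ and $(1+r)e^{-r}=\int_r^\infty ae^{-a}da$. Integrating (a) over the balls centred at $x$ therefore gives, for all $x$ and $t$,
$$|Z-N\varphi_t|\le\frac CLN\varphi_t+L^2,\qquad|Y-N\chi_t|\le\frac CLN\chi_t+L^2.\tag{12}$$

### 3.1 The Two Plateaus

In this subsection we fix a sequence of sample points satisfying Lemma 3.3. All arguments are then deterministic. In particular, the scale $t=t_N$ may depend on the sample, and $N$ may run through any subsequence.

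**Lemma 3.4.** *If $t_N\to t_*\in[0,\infty)$, then $\mathcal G\sigma_N(t_N)\to\mathcal G\sigma_\mu(t_*)$.*

*Proof.* The quantities $\sigma_N$ and $\tau_N$ are the integrals of $N/Z$ and $NY/Z^2$ against the empirical measure. By (12), these functions converge locally uniformly to $1/\varphi_{t_*}$ and $\chi_{t_*}/\varphi_{t_*}^2$. By (4), they are $o(e^{V(x)/2})$ as $|x|\to\infty$, uniformly in $N$. Weak convergence and (b) now give $\sigma_N\to\sigma_\mu(t_*)$ and $\tau_N\to\tau_\mu(t_*)$. $\square$

Now suppose that $t\to\infty$ and $t^n\le N^{1-\varepsilon}$, for a fixed $\varepsilon\in(0,1)$ on which constants may depend. Put
$$\ell=\ln(N/t^n)\in[\varepsilon L,L],\qquad S=t^n\min\big(t^{q-1},\ell^{1/p}\big)^n,\qquad\gamma=5n+3.$$
Note that $Nt^{-n}f(x)=e^{\ell-\Psi(x)}$. Let $\Omega$ be the ball $|x|\le Rt^{q-1}$, so that $\Psi$ is $Ct$-Lipschitz on $2\Omega$. Define the *core* to be
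$$D_0=\{x\in\Omega:\Psi(x)\le\ell-\gamma\ln L\}.$$

We will see that the spread has order $S$. The next lemma shows that points outside the core contribute less than this, both to the spread and to its derivative.

**Lemma 3.5.** *We have $\sum_{x_i\notin D_0}Y_i/Z_i^2=o(S)$.*

*Proof.* By (4) and (b), the points outside $\Omega$ contribute $O(1)$.

Next consider the points with $\Psi>\ell+\gamma\ln L$. If $t\le L^4$, there are none, by (c). If $t>L^4$, then (a) and (11) bound their number by $Ct^nL^{n-\gamma}+L^2$. Each contributes at most $1+L$, so their total is $o(t^n)$, and hence $o(S)$.

It remains to treat the shell
$$A=\{x\in\Omega:|\Psi(x)-\ell|\le\gamma\ln L\},$$
which we may assume is non-empty. On $A$ we have $cL\le V\le CL$. Hence $t^{q-1}\ge cL^{1/p}$, and $S\ge ct^nL^{n/p}$.

Divide $\mathbb R^n$ into a grid of cubes of side $1/t$. On a cube meeting $A$ we have $|\Psi-\ell|\le\gamma\ln L+C$. By (11), the number of these cubes is at most
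$$Ct^nL^{n/p-1}\ln L\le CS\,\frac{\ln L}L.$$
By (a), each contains at most $CL^\gamma$ sample points. It is enough to show that the sample points of $A$ in any one cube contribute at most $CL^{2/3}$. Let $x=x_i\in A$, and let $b$ be as in Lemma 2.3.

Suppose that $b\ge(2\gamma+1)\ln L$. Then (5) and Lemma 2.3 give $N\varphi_t(x)\ge cL^{\gamma+1}$, so $Z_i\ge cL^{\gamma+1}$ by (12). By (9) we have $Y_i/Z_i^2\le CL^{-\gamma}$. Points of this kind contribute at most $C$ per cube.

Suppose instead that $b<(2\gamma+1)\ln L$. The second part of Lemma 2.3 gives
$$e^{-H(w)}\le e^{-|w|/4}+CL^{4\gamma+2}e^{-c|w|^2/L}.$$
Put $\rho=L^{2/3}$, and integrate (a) over the annuli $\{y:\rho<t|x-y|\le a\}$ against $ae^{-a}da$. We find that the terms of $Y_i$ with $t|x-x_j|>\rho$ sum to at most
$$2L^\gamma\int_{|w|>\rho}(1+|w|)e^{-H(w)}dw+L^2(1+\rho)e^{-\rho}\le L^Ce^{-cL^{1/3}}\le1$$
for large $N$. The other terms sum to at most $(1+\rho)Z_i$, so $Y_i\le(2+\rho)Z_i$. By (10), points of this kind contribute at most $CL^{2/3}$ per cube, as required. $\square$

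**Theorem 3.6.** *Let $\mu$ have tails of order $p$ on $\mathbb R^n$. Almost surely, for every $\varepsilon\in(0,1)$ and every sequence $t=t_N\to\infty$ with $t^n\le N^{1-\varepsilon}$,*
$$\sigma_N(t)\sim\frac{t^n}{n!\,\omega_n}\int_{V(x)\le\ln(N/t^n)}\Big(1-\frac{|\nabla V(x)|^2}{t^2}\Big)_+^{(n+1)/2}dx.\tag{13}$$
*If also $t_N/(\ln N)^{1/q}\to s\in[0,\infty]$, then $\mathcal G\sigma_N(t_N)\to\Phi(s)$.*

*Proof.* By passing to subsequences, we may assume throughout that the limit $s$ exists. Fix $0<\delta<1$, and let $D$ be the union of the grid cubes of side $\delta/t$ which meet $D_0$.

On $D$ we have $\Psi\le\ell-\gamma\ln L+C$. Each cube $Q$ of $D$ therefore satisfies $N\mu(Q)\ge c\delta^nL^\gamma$. By (5) and Lemma 2.3, we also have $N\chi_t\ge N\varphi_t\ge cL^\gamma$ on $D$. Hence (a) and (12) give
$$\#Q\sim N\mu(Q),\qquad Z\sim N\varphi_t,\qquad Y\sim N\chi_t,$$
uniformly on $D$. The functions $\ln\varphi_t$ and $\ln\chi_t$ vary by at most $\sqrt n\,\delta$ on each cube. Using (5) inside $D$ and Lemma 3.5 outside it, we obtain
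$$\sigma_N=e^{O(\delta)+o(1)}\,t^n\int_D\frac{dx}I+o(S),\qquad\tau_N=e^{O(\delta)+o(1)}\,t^n\int_D\frac J{I^2}\,dx+o(S).\tag{14}$$

Suppose that $s<\infty$. Then $\ell\sim L$ and $t^{-q}\ell\to s^{-q}\in(0,\infty]$, while $t^{-q}\Psi(t^{q-1}\xi)\to V(\xi)$. The indicator of $t^{1-q}D$ therefore converges almost everywhere to the indicator of $\{|\xi|\le R,\ V(\xi)\le s^{-q}\}$. Apply dominated convergence in (14), using Lemmas 2.3 and 2.4, and then let $\delta\to0$. Since $S\le t^{nq}$, and the limiting integrands vanish for $|\xi|>R$, we obtain
$$\frac{\sigma_N}{t^{nq}}\to\kappa\int_{V\le s^{-q}}k_{n+1}(|\nabla V|)\,d\xi,\qquad\frac{\tau_N}{t^{nq}}\to(n+1)\kappa\int_{V\le s^{-q}}k_{n-1}(|\nabla V|)\,d\xi.$$
The first limit is equivalent to (13). Together they give $\tau_N/\sigma_N-1\to\Phi(s)$, by the substitution $\eta=s^{q-1}\xi$ if $s>0$, and by (8) if $s=0$.

Suppose that $s=\infty$. On $D$ we have $|x|\le CL^{1/p}=o(t^{q-1})$, so $\xi\to0$ uniformly. Moreover $\operatorname{vol}(D)\sim\ell^{n/p}\operatorname{vol}(K)$, because $\Psi/V\to1$ at infinity. By (14) and the last part of Lemma 2.4, after letting $\delta\to0$,
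$$\sigma_N\sim\kappa\,t^n\ell^{n/p}\operatorname{vol}(K),\qquad\tau_N\sim(n+1)\sigma_N.$$
The integrand in (13) tends uniformly to $1$, so both claims follow. $\square$

The graph of $\mathcal G\sigma_N$ thus has two plateaus. The first has height $nq$ and covers $1\ll t\le s_0(\ln N)^{1/q}$. The second has height $n$ and covers $(\ln N)^{1/q}\ll t\le N^{(1-\varepsilon)/n}$.

### 3.2 The Peak Theorem

We must still consider the largest values of $t$, at which the sample separates into individual points. Here we use integration by parts against the density, in the manner of Stein's identity [10].

**Lemma 3.7.** *Almost surely, $\displaystyle\limsup_{N\to\infty}\ \sup_{t^n\ge N^{3/4}}\mathcal G\sigma_N(t)\le n$.*

*Proof.* Put $r_{ij}=t|x_i-x_j|$ and
$$T=t\sigma_N'=\tau_N-\sigma_N=\sum_{i\ne j}\frac{r_{ij}e^{-r_{ij}}}{Z_i^2}\le NL.$$

We first bound $\mathbb ET$. For $i\ne j$, the quantity $Z_{ij}=Z_i-e^{-r_{ij}}\ge1$ does not depend on $x_j$. As a function of $x_j$, the vector field
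$$F_{ij}=(x_j-x_i)\Big(\frac1{Z_{ij}}-\frac1{Z_i}\Big)=(x_j-x_i)\frac{e^{-r_{ij}}}{Z_iZ_{ij}}$$
is bounded and Lipschitz, with
$$\operatorname{div}F_{ij}=\frac{n\,e^{-r_{ij}}}{Z_iZ_{ij}}-\frac{r_{ij}e^{-r_{ij}}}{Z_i^2}.$$
Integration by parts gives $\mathbb E\operatorname{div}F_{ij}=\mathbb E[F_{ij}\cdot\nabla\Psi(x_j)]$.

Since $Z_{ij}\ge Z_i-1$, we have $\sum_{j\ne i}e^{-r_{ij}}/Z_{ij}\le1$ for each $i$. Since $Z_{ij}\ge Z_i/2$, we have $\sum_{i\ne j}|F_{ij}|\le2T/t$. Summing over $i\ne j$ therefore gives
$$\mathbb ET\le n\,\mathbb E\sigma_N+\frac{2L}t\,\mathbb ET+\frac{2N^2L}t\int_{|\nabla\Psi|>L}|\nabla\Psi|\,d\mu.$$
The condition $|\nabla\Psi(x)|>L$ forces $|x|^p\ge cL^q$, so the last integral is at most $Ce^{-cL^q}$. As $q>1$, we conclude that for large $N$ and all $t\ge1$,
$$(1-2L/t)\,\mathbb ET\le n\,\mathbb E\sigma_N+1.\tag{15}$$

Next we prove concentration. Add a point $y$ to any configuration of $N-1$ points, and put $r=t|x_i-y|$. By (9), each of the old terms $1/Z_i$ and $Y_i/Z_i^2$ changes by at most $(3+r+2L)e^{-r}/Z_i$. Summing over a grid of cubes of side $1/t$ and using (10), these changes total at most $CL$. The new terms are at most $1+L$. Hence replacing one sample point changes $\sigma_N$ and $T$ by at most $CL$.

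By Lemma 3.2, each of $\sigma_N$ and $T$ is within $N^{2/3}$ of its mean, except with probability $2\exp(-cN^{1/3}/L^2)$. Both are $CN^3$-Lipschitz functions of $\ln t$, because $Z_i\ge1$ and the functions $re^{-r}$ and $r^2e^{-r}$ are bounded. Take a grid of spacing $N^{-3}$ in $\ln t\in[0,5L]$, and apply a union bound and Borel–Cantelli. With (15), this shows that almost surely, for large $N$,
$$(1-2L/t)\,T\le n\sigma_N+CN^{2/3}\qquad\text{for all }N^{3/(4n)}\le t\le N^5.$$
In this range $\sigma_N(t)\ge\sigma_N(N^{3/(4n)})\ge N^{3/4}$ for large $N$, by (13). Hence $T/\sigma_N\le n+o(1)$ uniformly.

Finally, if $t\ge N^5$, then (d) gives $r_{ij}\ge N$ for all $i\ne j$. So $T/\sigma_N\le N^3e^{-N}$. $\square$

**Theorem 3.8.** *If $\mu$ has tails of order $p$ on $\mathbb R^n$, then almost surely*
$$P_N\to P:=\sup_{t>0}\mathcal G\sigma_\mu(t),\qquad\text{and}\qquad\frac{np}{p-1}\le P<\infty.$$
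*If $\mu$ is pure, then $P=np/(p-1)$.*

*Proof.* The claims about $P$ follow from Theorem 2.5 and the continuity of $\mathcal G\sigma_\mu$. Lemma 3.4 gives $\liminf P_N\ge P$.

For the upper bound, choose $t_N$ with $\mathcal G\sigma_N(t_N)\ge P_N-1/N$. Every subsequence has a further subsequence of one of three kinds.

- If $t_N$ converges to a finite limit, then $\limsup P_N\le P$ along it, by Lemma 3.4.
- If $t_N\to\infty$, $t_N^n\le N^{3/4}$, and $t_N/L^{1/q}$ converges in $[0,\infty]$, then $\limsup P_N\le nq\le P$, by Theorem 3.6 and Lemma 2.7.
- If $t_N^n\ge N^{3/4}$, then $\limsup P_N\le n\le P$, by Lemma 3.7. $\square$

Taking $V=\|\cdot\|^p$ gives part 2 of the Main Result.

### 3.3 General Unbounded Distributions

We now let $\mu$ be any Borel probability measure on a separable metric space. Write $M_N(t)=\frac1N\sum_{i\le N}e^{t|x_i|}$. Almost surely the empirical measures converge weakly to $\mu$, and hence uniformly over functions with a common bound and a common Lipschitz constant [2, Theorems 11.4.1 and 11.3.3].

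**Lemma 3.9.** *If $0<t_0<t$ and $M(t_0)<\infty$, then almost surely*
$$\liminf_{N\to\infty}P_N\ge\frac{\ln\sigma_\mu(t)-2\ln M(t_0)}{\ln(t/t_0)}.$$

*Proof.* Integrating $\mathcal G\sigma_N\le P_N$ gives $\ln\sigma_N(t)-\ln\sigma_N(t_0)\le P_N\ln(t/t_0)$. By Lemma 2.1, $\sigma_N(t_0)\le M_N(t_0)^2\to M(t_0)^2$.

The empirical version of $\varphi_t$ converges uniformly to $\varphi_t$. So $\liminf\sigma_N(t)\ge\int(\varphi_t+\delta)^{-1}d\mu$ for every $\delta>0$. Letting $\delta\to0$ completes the proof. $\square$

The next proof selects locally dominant terms of a sequence, as in the classical method of Pólya peaks.

**Lemma 3.10.** *If $M(s)=\infty$, then $\sigma_\mu(t)=\infty$ for all $t>s$.*

*Proof.* For integers $k\ge0$, let $a_k$ be the measure of the shell $\{k\le|x|<k+1\}$. Choose $s<s'<t$. Call $k$ *dominant* if $a_j\le a_ke^{s'|j-k|}$ for all $j$, which forces $a_k>0$. On a dominant shell,
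$$\varphi_t(x)\le e^t\sum_ja_je^{-t|j-k|}\le C'a_k,$$
where $C'$ does not depend on $k$. Each dominant shell therefore contributes at least $1/C'$ to $\sigma_\mu(t)$.

For any $k$, an index $j$ maximising $a_je^{-s'|j-k|}$ is dominant, by the triangle inequality. It also satisfies $a_k\le a_je^{-s'|j-k|}$. If there were only finitely many dominant indices, we would have $a_k=O(e^{-s'k})$, and so $M(s)<\infty$. Hence there are infinitely many. $\square$

**Theorem 3.11.** *If $M(s)=\infty$ for some $s>0$, then $P_N\to\infty$ almost surely.*

*Proof.* If $M(t_0)<\infty$ for some $t_0>0$, this follows from Lemmas 3.9 and 3.10.

Otherwise, almost surely $M_N(t)\to\infty$ for every $t>0$. For large $N$ we can then choose $t_N$ with $M_N(t_N)=2$, and $t_N\to0$. Work at scale $t_N$, and put $r_i=t_N|x_i|$, $r_{ij}=t_Nd(x_i,x_j)$ and $Z_i=\sum_je^{-r_{ij}}$. Lemma 2.1 gives $\sigma_N(t_N)\le4$ and $Z_i\le2Ne^{-r_i}$.

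The empirical distribution of the $r_i$ converges weakly to the point mass at zero. For each fixed $m>1$, it follows that $\frac1N\sum_{r_i\le m}e^{r_i}\to1$, and hence that $\frac1N\sum_{r_i>m}e^{r_i}\to1$. Also, eventually at least half of the indices $j$ satisfy $r_j\le1$.

If $r_i>m$ and $r_j\le1$, then $m-1\le r_{ij}\le r_i+1$. Therefore
$$t_N\sigma_N'(t_N)=\sum_{i,j}\frac{r_{ij}e^{-r_{ij}}}{Z_i^2}\ge\sum_{r_i>m}\frac{(N/2)(m-1)e^{-r_i-1}}{4N^2e^{-2r_i}}\to\frac{m-1}{8e}.$$
Thus $\liminf P_N\ge(m-1)/(32e)$ for every $m$, as required. $\square$

**Theorem 3.12.** *If $\mu$ has a density $f$ on $\mathbb R^n$ with $\operatorname{vol}\{f>0\}=\infty$, then $\liminf P_N>n$ almost surely.*

*Proof.* By Theorem 3.11 we may assume that $M(1)<\infty$. The kernels $\kappa t^ne^{-t|x|}$ form an approximate identity, so $\kappa t^n\varphi_t\to f$ almost everywhere [11, Chapter I]. Fatou's lemma gives
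$$\liminf_{t\to\infty}t^{-n}\sigma_\mu(t)\ge\kappa\operatorname{vol}\{f>0\}=\infty.$$
Choose $t>1$ with $\sigma_\mu(t)>M(1)^2t^n$, and apply Lemma 3.9 with $t_0=1$. $\square$

These two theorems are parts 5 and 4 of the Main Result.

## 4 Examples with Models of Data

### 4.1 The Gaussian Factor Model

A Gaussian distribution whose covariance has rank $n\ge1$ is isometric to a centred Gaussian on $\mathbb R^n$ with invertible covariance $\Sigma$. This is pure, with $p=q=2$ and $V(x)=\frac12x\cdot\Sigma^{-1}x$. Theorem 3.8 gives $P_N\to2n$, which is part 1 of the Main Result.

The integral in Theorem 2.5 is a beta integral, and evaluating it gives
$$\sigma_\mu(t)\sim\frac{n+1}{1\cdot3\cdot5\cdots(2n+1)}\,\det(\Sigma)\,t^{2n}.$$
If $\lambda$ is the largest eigenvalue of $\Sigma$, then $s_0=\sqrt{2/\lambda}$. The plateau at height $2n$ therefore covers $1\ll t\le\sqrt{2\ln N/\lambda}$.

For the standard Gaussian on the line, the crossover profile is elementary. Almost surely,
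$$\mathcal G\sigma_N\big(a\sqrt{2\ln N}\big)\to\begin{cases}2&\text{if }0<a\le1,\\[4pt]\dfrac{3a^2+1}{3a^2-1}&\text{if }a\ge1.\end{cases}$$

A Gaussian model with five linearly independent factors and no noise thus has limiting peak ten. Meanwhile, a limiting peak of five is produced by the *one-dimensional* density proportional to $e^{-|x|^{5/4}}$. By varying $p$, every real number greater than one occurs as the limiting peak of data on a line.

**Remark 4.1.** These are limit statements about raw, independent samples. The survey answers in [3] are bounded and discrete, and the peak of five reported there was obtained after smoothing. Our theorems make no numerical prediction for that experiment. They do show that the peak cannot in general be read as a number of factors.

### 4.2 Manifolds with Gaussian Noise

Let $\nu$ be a compactly supported distribution on $\mathbb R^n$, such as the uniform distribution on a compact submanifold. Add independent centred Gaussian noise with invertible covariance $\Sigma$. The resulting density is $e^{-V-U}$, with $V$ as above and
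$$U(x)=\text{constant}-\ln\int e^{x\cdot\Sigma^{-1}y-V(y)}\,d\nu(y).$$
The gradient of $U$ is an average of the vectors $-\Sigma^{-1}y$ over the support of $\nu$. So $U$ is Lipschitz, and the distribution has tails of order $2$.

By Theorems 2.5 and 3.8, its asymptotic spread dimension is $2n$, and the peak converges to a finite constant which is at least $2n$. This is part 3 of the Main Result. Here $n$ is the *ambient* dimension, and the conclusion holds for every fixed noise level, however small.

### 4.3 A Corrected Estimator

Dunne advises giving more weight to a long plateau than to a short peak [3, Heuristic 1]. Theorem 3.6 shows that a false plateau can be arbitrarily long. On a logarithmic axis, however, its length has order $\ln\ln N$, while the plateau at height $n$ has length of order $\ln N$. The following rule selects the second plateau. Like the peak, it is unchanged when the data is rescaled.

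**Theorem 4.2.** *Let $\mu$ have tails of order $p$ on $\mathbb R^n$, and for $N\ge2$ let $t_N^*$ be the solution of $\sigma_N(t)=\sqrt N$. Then $\mathcal G\sigma_N(t_N^*)\to n$ almost surely.*

*Proof.* The sample points are almost surely distinct, so $\sigma_N$ increases strictly from $1$ to $N$ and $t_N^*$ is well defined. By (13), $\sigma_N(N^{a/n})=N^{a+o(1)}$ for $0<a<1$. Hence $N^{1/4}\le(t_N^*)^n\le N^{3/4}$ for large $N$, and Theorem 3.6 applies with $s=\infty$. $\square$

For a noisy manifold, this rule returns the dimension of the support of the noisy distribution, which is the ambient dimension. It removes the effect of the tails, but it does not remove the noise.
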